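# A Nearly Optimal Dimension-Free Complexity Bound for a Smoothing Method Using CHKS-functions for Monotone Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that a monotone linear complementarity problem $y=Mx+q$, $(x,y)\ge0$, $x^Ty=0$ has a solution $(x^*,y^*)$. Let $R_p$ be the $\ell_p$ distance from an arbitrary initial vector to $x^*-y^*$. We give a smoothing method using the Chen-Harker-Kanzow-Smale function that finds a point with $y=Mx+q$ and $\|\min\{x,y\}\|_r<\epsilon$. For $1\le p\le2\le r\le\infty$ it solves, up to a logarithmic factor,
$$O\big((1+R_p/\epsilon)^{\theta}\big),\qquad \theta=\frac{1}{1+1/p-1/r},$$
Newton systems, whatever the dimension $n$. In the setting of Hotta, Inaba and Yoshise, this replaces their $n(\bar\gamma/\epsilon)^6$ by $(\bar\gamma/\epsilon)^{2/3}$. It is also below the $\sqrt n$ of polynomial path-following methods when $R_p/\epsilon$ is well below $n^{1/(2\theta)}$. We prove that no deterministic method which accesses $M$ only through such systems has a dimension-free bound with a smaller exponent.

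## 1 Introduction

Given an $n\times n$ matrix $M$ and $q\in\mathbb R^n$, the linear complementarity problem (LCP) asks for $(x,y)\in\mathbb R^{2n}$ with
$$y=Mx+q,\qquad (x,y)\ge0,\qquad x_iy_i=0\quad(i\in N),$$
where $N=\{1,\dots,n\}$. Our only assumptions are the following.

**Condition 1.1.** (i) *$M$ is positive semi-definite, not necessarily symmetric.*

(ii) *The LCP has a solution $(x^*,y^*)$.*

Smoothing methods, beginning with Chen and Harker [3], are built on the Chen-Harker-Kanzow-Smale (CHKS) function
$$\phi(\mu,s,t):=s+t-\sqrt{(s-t)^2+4\mu^2}.$$
Assuming a feasible interior point, Hotta, Inaba and Yoshise [7] showed that such a method needs
$$O\Big(\frac{\bar\gamma^6n}{\epsilon^6}\log\frac{\bar\gamma^2n}{\epsilon^2}\Big)\tag{1}$$
Newton iterations, where $\bar\gamma$ depends on the problem and the initial point. Hotta and Yoshise [8] improved this by working in a narrower neighborhood. Burke and Xu [1] gave bounds for P-matrices and symmetric positive definite matrices in terms of their conditioning.

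The best general bounds we know of are of two kinds.

- Path following takes $O(\sqrt n\log(1/\epsilon))$ Newton steps. This is classical for interior point methods [12]. Dai, Diao, Liu and Zhang [5] recently obtained it for a smoothing method in symmetric cone programming.
- Halpern's iteration [13] for the Douglas-Rachford operator [6] takes $O(R_2/\epsilon)$ linear solves, where $R_2$ is the initial Euclidean distance to a solution. This bound is free of $n$.

Optimal second-order methods for monotone inclusions with an $L$-Lipschitz Jacobian [9] take about $(LR_2^2/\epsilon)^{2/5}$ steps. Smoothing with $\mu\approx\epsilon$ gives $L\approx1/\epsilon$, so this route would lead to $(R_2/\epsilon)^{4/5}$ for componentwise accuracy.

In this paper we determine the dimension-free complexity up to a logarithmic factor. Let $z^0\in\mathbb R^n$ be arbitrary, let $1\le p\le2\le r\le\infty$, and put
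$$z^*:=x^*-y^*,\qquad R_p:=\|z^0-z^*\|_p,\qquad \theta:=\frac1{1+1/p-1/r}.$$
Theorem 4.4 shows that an $\ell_r$ residual below $\epsilon$ is reached after $O((1+R_p/\epsilon)^\theta\Lambda)$ Newton systems, where
$$\Lambda:=\log(2+R_p/\epsilon)+\log\log(4+\|z^0\|_\infty/\epsilon).$$
The method needs neither $p$ nor $R_p$ as input. Theorem 5.2 shows that, for deterministic methods based on such systems and for unrestricted $n$, the exponent $\theta$ cannot be lowered.

The exponent is $1/2$ for $(p,r)=(1,\infty)$, and $2/3$ for $(1,2)$ and $(2,\infty)$. For example, let $r=\infty$ and $R_2/\epsilon=\sqrt n$. Ignoring logarithms, both bounds listed above are $\sqrt n$, and ours is $n^{1/3}$. We gain nothing over Halpern's iteration when $p=r=2$. For fixed $n$ and $\epsilon\to0$, the path-following bound remains smaller than ours.

Our Newton matrix is the one used in [7], but the method differs in three respects. First, $\mu$ enters only through the Jacobian, as in Jacobian smoothing methods [11], and it may increase. Second, the problem is regularized by a bounded function. Third, the iterate is updated through this function instead of by a line search.

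Several ingredients are due to others. The update is a Bregman extragradient step [17], and the search for $\mu$ plays the role of the large-step search of Monteiro and Svaiter [14]. Charging difficult steps to a potential is the idea of width reduction [4]. The exponent $2/3$ is known in convex minimization with a ball oracle [2]. The closest technique is that of Jiang, Kyng and Zöcklein [10]. Up to scaling they use the same Bregman kernel, together with cocoercivity and relative strong monotonicity of a CHKS equation, in a randomized coordinate method for linear programming. The new point here is that the CHKS Jacobian with a suitable $\mu$ turns this geometry into a bound on Newton systems that does not involve $n$.

Section 2 states the algorithm, and Section 3 studies a single step. Section 4 derives the upper bound and Section 5 the lower bound. Section 6 compares the method with interior point methods.

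Products, quotients, absolute values and scalar functions act on vectors componentwise. We write $\Phi(\mu,x,y)$ for the vector with components $\phi(\mu,x_i,y_i)$, so that $\Phi(0,x,y)=2\min\{x,y\}$. Also, $z_+:=\max\{z,0\}$, $z_-:=\max\{-z,0\}$ and $\|\cdot\|:=\|\cdot\|_2$. Arithmetic is exact, and all constants in upper bounds on Newton systems are absolute.

## 2 A smoothing algorithm with a variable smoothing parameter

Let $\mathcal A:=\{(x,y):y=Mx+q\}$. By (i) of Condition 1.1,
$$(x-x')^T(y-y')\ge0\qquad\text{for all }(x,y),(x',y')\in\mathcal A.\tag{2}$$
For $\mu>0$ and $z\in\mathbb R^n$, define
$$a:=\frac{\sqrt{z^2+4\mu^2}+z}2,\qquad b:=\frac{\sqrt{z^2+4\mu^2}-z}2,\qquad m:=\min\{a,b\}.$$
The partial Jacobians of $\Phi(\mu,\cdot,\cdot)$ at $(z_+,z_-)$ are
$$D_x=\operatorname{diag}\Big\{\frac{2b_i}{a_i+b_i}\Big\},\qquad D_y=\operatorname{diag}\Big\{\frac{2a_i}{a_i+b_i}\Big\}.$$

Given $\nu>0$ and $\lambda\in(0,1/4]$, let
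$$g(t):=\frac{\nu t}{\nu+|t|},\qquad c(z):=\lambda\big(g(z)-g(z^0)\big),\qquad(\bar x,\bar y):=\big(z_++c(z),\,z_--c(z)\big).$$
The function $g$ is an increasing bijection from $\mathbb R$ onto $(-\nu,\nu)$, and $0<g'\le1$. The *Newton point* $(x,y)\in\mathcal A$ is the solution of
$$\begin{pmatrix}-M&I\\D_x&D_y\end{pmatrix}\begin{pmatrix}x\\y\end{pmatrix}=\begin{pmatrix}q\\D_x\bar x+D_y\bar y\end{pmatrix}.\tag{3}$$
By the second block row, there is a vector $\xi=\xi(\mu)$ such that
$$x=\bar x+a\xi,\qquad y=\bar y-b\xi.\tag{4}$$

**Proposition 2.1.** (i) *We have $a=z_++m$ and $b=z_-+m$. For $i\in N$,*
$$a_ib_i=m_i(m_i+|z_i|)=\mu^2,\qquad\frac{\mu^2}{\mu+|z_i|}\le m_i\le\mu.$$
(ii) *If $\mu\ge\nu$, then $\nu^2\le m_i(\nu+|z_i|)\le2\mu^2$.*

(iii) *The system (3) has a unique solution.*

**Proof:** Part (i) follows from $a-b=z$ and $a_ib_i=\mu^2$. For (ii), the function $\mu^2/(\mu+|z_i|)$ increases with $\mu$, and each of $m_i\nu$ and $m_i|z_i|$ is at most $\mu^2$. A solution of the homogeneous system satisfies $0\le x^Ty=-\sum_i(b_i/a_i)x_i^2$, so it vanishes. ■

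**Algorithm.**

**Step 0:** Choose $\epsilon>0$, $r\in[2,\infty]$ and $z^0\in\mathbb R^n$. Let $K:=4$.

**Step 1:** Let $\lambda:=1/K$, $\nu:=\epsilon K^{1-1/r}/8$, $z:=z^0$ and $\ell:=0$.

**Step 1.1:** Call an integer $j\ge0$ *acceptable* if $\|\xi(2^j\nu)\|\le1/2$. Test $j=0,1,2,4,8,\dots$ until an acceptable value appears. If it is not $0$, bisect between it and the preceding value, keeping the lower end unacceptable and the upper end acceptable. When the two ends are consecutive, let $j$ be the upper end. Let $\mu:=2^j\nu$, and let $x,y,\xi,m$ correspond to this $\mu$.

**Step 1.2:** If $\|\Phi(0,x,y)\|_r<\epsilon$, return $(x,y)$ and stop. If $j>0$, let $\ell:=\ell+1$. If $\ell=K$, or if $j=0$ and $\|\xi\|\le1/K$, let $K:=2K$ and go to Step 1.

**Step 1.3:** Replace $z$ by
$$z^{\rm new}:=g^{-1}\big(g(z)+\tau m\xi\big),\qquad\tau:=\frac{\nu^2}{11\mu^2},\tag{5}$$
and go to Step 1.1.

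A *stage* consists of the iterations made with one value of $K$. An iteration is *regular* if $j=0$ and *exceptional* otherwise. Each test in Step 1.1 costs one system (3) and $O(n)$ further operations. The matrix $M$ is used nowhere else. Propositions 3.3 and 3.4 will show that all steps are well defined.

## 3 Some properties of the regularized problem and the Newton points

In this section Condition 1.1 holds, and $\nu>0$ and $\lambda\in(0,1/4]$ are fixed. We use the Bregman divergence
$$E(w,z):=\sum_{i\in N}\int_{z_i}^{w_i}\big(g(t)-g(z_i)\big)\,dt.$$

**Proposition 3.1.** *For $w,z\in\mathbb R^n$ and $1\le p\le2$,*

(i) $E(w,z)+E(z,w)=(g(w)-g(z))^T(w-z)$,

(ii) $\frac12\|g(w)-g(z)\|^2\le E(w,z)\le\frac12\|w-z\|^2$,

(iii) $E(w,z)\le2\nu^{2-p}\|w-z\|_p^p$.

**Proof:** Part (i) is immediate. The upper bound in (ii) follows from $g'\le1$. For the lower bound, multiply the integrand by $g'(t)\in(0,1]$. Since $|g|<\nu$, the $i$th term of $E$ is at most $\min\{|w_i-z_i|^2/2,\ 2\nu|w_i-z_i|\}$, which gives (iii). ■

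Let
$$G(z):=(I+M)^{-1}(Mz_++q-z_-),\qquad F(z):=G(z)+c(z).$$
Thus $G(z)$ is the unique vector $w$ with $(z_+-w,\,z_-+w)\in\mathcal A$. In particular $G(z^*)=0$. Part (ii) below is the counterpart of [10, Lemma 2.9].

**Proposition 3.2.** (i) *$F$ has a zero $\hat z$ with $E(\hat z,z^0)\le E(z^*,z^0)$.*

(ii) *Put $V(z):=E(\hat z,z)$. For every $z$,*
$$F(z)^T(z-\hat z)\ge\tfrac12\|F(z)\|^2+\lambda V(z).$$

**Proof:** Let $\delta$ denote the difference of a quantity between two values of $z$. By (2),
$$0\le(\delta z_+-\delta G)^T(\delta z_-+\delta G)=\delta z_+^T\delta z_-+\delta G^T\delta z-\|\delta G\|^2.$$
Since $\delta z_+^T\delta z_-\le0$, we obtain
$$\delta G^T\delta z\ge\|\delta G\|^2.\tag{6}$$

(i): The function $E(\cdot,z^0)$ is convex, and its gradient is $c/\lambda$. It has a unique minimizer and is therefore coercive. By (6) and $G(z^*)=0$,
$$F(z)^T(z-z^*)\ge c(z)^T(z-z^*)\ge\lambda\big(E(z,z^0)-E(z^*,z^0)\big).$$
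The right side is positive on a large sphere around $z^*$, so Brouwer's theorem gives a zero $\hat z$ of the continuous map $F$. Substituting $z=\hat z$ proves the bound.

(ii): Take differences between $z$ and $\hat z$. Proposition 3.1 gives
$$\delta c^T\delta z\ge\lambda V(z)+\frac{\|\delta c\|^2}{2\lambda}\ge\lambda V(z)+\|\delta c\|^2.$$
Add (6) and use $\|\delta G\|^2+\|\delta c\|^2\ge\frac12\|\delta G+\delta c\|^2=\frac12\|F(z)\|^2$. ■

The next proposition describes how $\xi$ depends on $\mu$ when $z$ is fixed.

**Proposition 3.3.** (i) *$\|\xi(\mu)\|\le8\|\xi(2\mu)\|$ for every $\mu>0$.*

(ii) *Let $\Gamma(z):=\nu+\|z^0\|_\infty+\|z-z^0\|+R_2$. If $\mu\ge12\Gamma(z)$, then $\|\xi(\mu)\|\le1/2$.*

**Proof:** Take any $(x',y')\in\mathcal A$, and put $u:=(x'-\bar x)/a$ and $v:=(y'-\bar y)/b$. By (2), (4) and $a_ib_i=\mu^2$, we have $(\xi-u)^T(\xi+v)\le0$. Equivalently, $\|\xi-(u-v)/2\|\le\|u+v\|/2$. Hence
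$$\|\xi\|\le\|u\|+\|v\|.\tag{7}$$

(i): Let $(x',y')$, $a'$ and $b'$ belong to the parameter $2\mu$. The ratios $a_i'/a_i$ and $b_i'/b_i$ are at least $1$, and their product is $4$. So both are at most $4$. By (4), $u=(a'/a)\xi(2\mu)$ and $v=-(b'/b)\xi(2\mu)$, and (7) proves the claim.

(ii): Take $(x',y')=(x^*,y^*)=(z^*_+,z^*_-)$. Since $\|c(z)\|\le\|z-z^0\|/4$,
$$\|x^*-\bar x\|+\|y^*-\bar y\|\le2\|z-z^*\|+2\|c(z)\|\le3\Gamma(z).$$
Also $\|z\|_\infty\le\Gamma(z)\le\mu$, so $a_i,b_i\ge m_i\ge\mu/2$. Now (7) gives $\|\xi\|\le6\Gamma(z)/\mu\le1/2$. ■

We come to the main estimate. Its guaranteed decrease $\nu^2\|\xi\|^2/200$ does not deteriorate as $\mu$ grows.

**Proposition 3.4.** *Suppose that $\mu\ge\nu$ and $\|\xi\|\le1/2$. Then $z^{\rm new}$ in (5) is well defined, and*

(i) $|\Phi(0,x,y)|\le2\,|c(z)+m\xi|$ *componentwise,*

(ii) $0\le V(z^{\rm new})\le(1-\lambda\tau)\big(V(z)-\nu^2\|\xi\|^2/200\big)$,

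(iii) $\|z^{\rm new}-z\|\le\nu+\|z\|_\infty$.

**Proof:** (i): Let $\tilde z:=z+|z|\xi$. Since $|\xi_i|\le1/2$, the components of $\tilde z$ and $z$ have the same signs, and $|\tilde z|\ge|z|/2$. Moreover $\tilde z_+=z_++z_+\xi$ and $\tilde z_-=z_--z_-\xi$. By (4) and (i) of Proposition 2.1,
$$x=\tilde z_++\big(c(z)+m\xi\big),\qquad y=\tilde z_--\big(c(z)+m\xi\big).$$
As $\min\{\tilde z_+,\tilde z_-\}=0$, assertion (i) follows. As $(x,y)\in\mathcal A$, we also see that $G(\tilde z)=-c(z)-m\xi$.

(ii): Put $\alpha:=g(z)$ and $\tilde\alpha:=g(\tilde z)$. We have just shown that
$$F(\tilde z)=-m\xi+\lambda(\tilde\alpha-\alpha).\tag{8}$$
Because the signs agree,
$$\tilde\alpha_i-\alpha_i=\frac{\nu^2|z_i|\xi_i}{(\nu+|z_i|)(\nu+|\tilde z_i|)}.$$
Hence $F(\tilde z)=-m\zeta$, where $\zeta_i:=\kappa_i\xi_i$ and
$$\kappa_i:=1-\lambda\cdot\frac{\nu^2}{m_i(\nu+|z_i|)}\cdot\frac{|z_i|}{\nu+|\tilde z_i|}.$$
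The first fraction is at most $1$ by (ii) of Proposition 2.1, and the second is at most $2$. Thus $1/2\le\kappa_i\le1$.

Apply (ii) of Proposition 3.2 at $\tilde z$ and add $F(\tilde z)^T(z-\tilde z)=\sum_im_i|z_i|\zeta_i\xi_i$. Since $\zeta_i\xi_i\ge\zeta_i^2$, this yields
$$F(\tilde z)^T(z-\hat z)\ge\lambda V(\tilde z)+\sum_i\Big(\frac{m_i^2}2+m_i|z_i|\Big)\zeta_i^2\ge\lambda V(\tilde z)+\frac{\mu^2}2\|\zeta\|^2.\tag{9}$$

Next consider $W:=V\circ g^{-1}$ on $(-\nu,\nu)^n$. Integration by parts gives
$$W(\beta)=\sum_i\int_{g(\hat z_i)}^{\beta_i}\big(g^{-1}(t)-\hat z_i\big)\,dt,\qquad g^{-1}(t)=\frac{\nu t}{\nu-|t|}.$$
So $W$ is convex, $\nabla W(\alpha)=z-\hat z$, and $\nabla^2W(\beta)=\operatorname{diag}\{\nu^2/(\nu-|\beta_i|)^2\}$.

Let $\eta:=\tau/(1-\lambda\tau)$ and $\alpha':=\alpha-\eta F(\tilde z)$. Since $\lambda\tau\le1/44$,
$$\frac{\nu^2}{11\mu^2}\le\eta\le\frac{\nu^2}{10\mu^2}.$$
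Using $\nu-|\alpha_i|=\nu^2/(\nu+|z_i|)$ and (ii) of Proposition 2.1, we find
$$\frac{|\alpha_i'-\alpha_i|}{\nu-|\alpha_i|}=\frac{\eta\,m_i(\nu+|z_i|)\,|\zeta_i|}{\nu^2}\le\frac{|\zeta_i|}5\le\frac1{10}.$$
Thus $\nu-|\beta_i|\ge\frac9{10}(\nu-|\alpha_i|)$ for $\beta$ on the segment from $\alpha$ to $\alpha'$. Taylor's formula and (9) give
$$\begin{aligned}W(\alpha')&\le V(z)-\eta\lambda V(\tilde z)-\frac{\nu^2}{22}\|\zeta\|^2+\frac{2\nu^2}{81}\|\zeta\|^2\\&\le V(z)-\eta\lambda V(\tilde z)-\frac{\nu^2}{200}\|\xi\|^2.\end{aligned}\tag{10}$$
In the last step we used $1/22-2/81>1/50$ and $\|\zeta\|\ge\|\xi\|/2$.

By (8) and $(1-\lambda\tau)\eta=\tau$,
$$\alpha+\tau m\xi=(1-\lambda\tau)\alpha'+\lambda\tau\tilde\alpha.$$
This point lies in $(-\nu,\nu)^n$, so $z^{\rm new}$ is well defined. By convexity, $V(z^{\rm new})\le(1-\lambda\tau)W(\alpha')+\lambda\tau V(\tilde z)$. When (10) is inserted, the terms containing $V(\tilde z)$ cancel, and (ii) follows.

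(iii): As above, $\tau m_i|\xi_i|\le\frac2{11}|\xi_i|(\nu-|\alpha_i|)\le\frac1{11}(\nu-|\alpha_i|)$. The mean value theorem for $g^{-1}$ gives
$$|z_i^{\rm new}-z_i|\le\Big(\frac{11}{10}\Big)^2\frac2{11}\,|\xi_i|(\nu+|z_i|)\le|\xi_i|(\nu+|z_i|).$$
Since $\|\xi\|\le1/2$, this proves (iii). ■

## 4 Complexity analysis of the algorithm

Three lemmas bound the cost of an iteration, the length of a stage, and the last value of $K$. Condition 1.1 is assumed throughout. By Proposition 3.4, $V$ never increases within a stage. Note also that $\nu\ge\epsilon/8$.

**Lemma 4.1.** *A regular iteration solves one Newton system. If iteration $t=0,1,\dots$ of a stage is exceptional, then $\|\xi\|>1/16$, and the iteration solves $O(\log J)$ systems, where*
$$J:=t+\log_2\big(12+96(\|z^0\|_\infty+R_2)/\epsilon\big).$$

**Proof:** The first claim is clear. In an exceptional iteration $j-1$ is unacceptable, so (i) of Proposition 3.3 gives $\|\xi\|>1/16$.

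By (iii) of Proposition 3.4, $\Gamma(z^{\rm new})\le\Gamma(z)+\nu+\|z\|_\infty\le2\Gamma(z)$. Hence $\Gamma(z)\le2^t(\nu+\|z^0\|_\infty+R_2)$ at iteration $t$. By (ii) of Proposition 3.3, every $j\ge J$ is acceptable. Doubling and bisection therefore take $O(\log J)$ tests. ■

**Lemma 4.2.** *A stage has at most $K$ exceptional iterations and at most $2+22K\log(1+80KR_2/\epsilon)$ regular iterations.*

**Proof:** The first bound is enforced in Step 1.2. A regular iteration that does not end the stage has $\|\xi\|>1/K$. By (ii) of Proposition 3.4, it starts with $V(z)>\nu^2/(200K^2)$ and multiplies $V$ by at most $1-1/(11K)$. Propositions 3.1 and 3.2 give $V(z^0)\le R_2^2/2$. If there are $k\ge1$ such iterations, then
$$e^{-(k-1)/(11K)}\,\frac{R_2^2}2>\frac{\nu^2}{200K^2}.$$
Thus $k\le1+22K\log(80KR_2/\epsilon)$. At most one further regular iteration ends the stage. ■

**Lemma 4.3.** *Let $1\le p\le2$. If $K\ge(2^{20}R_p/\epsilon)^\theta$, the algorithm stops during that stage.*

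**Proof:** The hypothesis says that $K^{1/p}\nu=\epsilon K^{1/\theta}/8\ge2^{17}R_p$. By Propositions 3.1 and 3.2,
$$V(z^0)\le2\nu^2(R_p/\nu)^p\le2^{-16}K\nu^2.\tag{11}$$
By Lemma 4.1 and (ii) of Proposition 3.4, each exceptional iteration gives $0\le V(z^{\rm new})\le V(z)-\nu^2/51200$. This holds whether or not Step 1.3 is executed. Since $51200<2^{16}$, inequality (11) shows that $\ell$ never reaches $K$.

By Lemma 4.2, unless the algorithm stops earlier, it arrives at a regular iteration with $\|\xi\|\le1/K$. At that iteration put $w:=g(z)-g(z^0)$. Then $\|w\|_\infty\le2\nu$. Comparing both terms with $g(\hat z)$, and using (ii) of Proposition 3.1 and (11), we get
$$\|w\|\le\sqrt{2V(z)}+\sqrt{2V(z^0)}\le2\nu\sqrt K.$$
Hence $\|w\|_r\le\|w\|_\infty^{1-2/r}\|w\|^{2/r}\le2\nu K^{1/r}$. Also $\|m\xi\|_r\le\nu\|\xi\|\le\nu/K$. By (i) of Proposition 3.4,
$$\|\Phi(0,x,y)\|_r\le\frac{4\nu K^{1/r}+2\nu}K\le6\nu K^{1/r-1}=\frac{3\epsilon}4,$$
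and the algorithm stops. ■

These lemmas combine into the main result.

**Theorem 4.4.** *Suppose that Condition 1.1 holds, and let $r\in[2,\infty]$, $\epsilon>0$ and $z^0\in\mathbb R^n$. The algorithm returns a point with $y=Mx+q$ and $\|\Phi(0,x,y)\|_r<\epsilon$. For every solution $(x^*,y^*)$ and every $p\in[1,2]$, the number of Newton systems it solves is*
$$O\left(\Big(1+\frac{R_p}\epsilon\Big)^{\frac1{1+1/p-1/r}}\left\{\log\Big(2+\frac{R_p}\epsilon\Big)+\log\log\Big(4+\frac{\|z^0\|_\infty}\epsilon\Big)\right\}\right).$$

**Proof:** By Lemma 4.3, every value of $K$ that occurs is at most $4+2(2^{20}R_p/\epsilon)^\theta$. Since $\theta\le1$ and $R_2\le R_p$, Lemma 4.2 shows that a stage has $O(K\log(2+R_p/\epsilon))$ iterations. Consequently $\log J=O(\Lambda)$ in Lemma 4.1. The regular iterations of a stage thus cost $O(K\Lambda)$ systems, and so do its at most $K$ exceptional iterations. Summing over the geometrically increasing values of $K$ proves the theorem. ■

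**Corollary 4.5.** *Suppose that Condition 1.1 holds.*

(i) *Suppose also that the LCP has a feasible interior point. Let $\bar\gamma$ be the constant in (1), and take $z^0=0$. The number of Newton systems is*
$$O\big((1+\bar\gamma/\epsilon)^{2/3}\log(2+\bar\gamma/\epsilon)\big)\quad\text{for }r=2,$$
$$O\big((1+\bar\gamma/\epsilon)^{1/2}\log(2+\bar\gamma/\epsilon)\big)\quad\text{for }r=\infty.$$

(ii) *If $\|z^0-z^*\|_\infty\le\gamma$, $\epsilon\le\gamma$ and $r=\infty$, the number is $O\big(n^{1/3}(\gamma/\epsilon)^{2/3}\Lambda\big)$, where $\Lambda$ is taken with $p=2$.*

**Proof:** (i): Let $(\mathring x,\mathring y)>0$ be the feasible interior point used in [7]. Definitions (11) and (18) of that paper give
$$\bar\gamma\ge\frac{\mathring x^T\mathring y}{\min_i\{\mathring x_i,\mathring y_i\}}.$$
By (2), $\mathring y^Tx^*+\mathring x^Ty^*\le\mathring x^T\mathring y$. Hence $R_1=\sum_i(x_i^*+y_i^*)\le\bar\gamma$, and we apply the theorem with $p=1$.

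(ii): Apply the theorem with $p=2$ and $R_2\le\sqrt n\,\gamma$. ■

For $r=2$, continuity gives $\|\Phi(\mu,x,y)\|<\epsilon$ at the output for all sufficiently small $\mu>0$. So the two accuracy requirements of [7], namely $\mu<\epsilon$ and $\|\Phi\|<\epsilon$, are both met.

## 5 A lower bound for methods using Newton systems

Consider a deterministic method that knows $n$ and $q$ and learns about $M$ by *queries*. In a query it chooses $M'\in\{M,M^T\}$, vectors $h',h''$, and nonnegative diagonal matrices $D_1,D_2$ with $D_1+D_2$ nonsingular. It receives the solution of
$$\begin{pmatrix}-M'&I\\D_1&D_2\end{pmatrix}\begin{pmatrix}\Delta x\\\Delta y\end{pmatrix}=\begin{pmatrix}h'\\h''\end{pmatrix}.\tag{12}$$
Other computation is unrestricted. The model includes our algorithm, the algorithm of [7], and the usual primal-dual interior point steps. Taking $D_1=I$ and $D_2=0$ gives products with $M$ and $M^T$.

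We use a resisting oracle in the manner of Nemirovsky [15]. A chain of similar type gives the lower bound for fixed-point iterations in [16]. Here the chain must also withstand arbitrary diagonal matrices, and its links must be nearly sparse.

**Lemma 5.1.** *For every integer $T\ge2$ and every $\rho\in[1,2]$ there is a dimension $d$ with the following property. Given at most $T$ vectors in $\mathbb R^d$ and a diagonal matrix $S$, there are $u,v\in\mathbb R^d$, orthogonal to all the given vectors, such that*
$$v^TSu=0,\qquad v^T|u|=1,\qquad\|u\|^2,\|v\|^2\le1+\frac1T,\qquad\|u\|_\rho,\|v\|_\rho\le5.$$
*One can take $d=16T5^T+3$. For fixed $\rho>1$, one can take $d$ bounded by a polynomial in $T$.*

**Proof:** Add zero vectors so that there are exactly $T$, and let $f_i\in\mathbb R^T$ list their $i$th components.

We first claim that every index set $I$ contains a subset $I'$ with $|I'|\le5^T$ such that each $f_i$ $(i\in I)$ is a combination of the $f_k$ $(k\in I')$ with coefficients of $\ell_1$ norm at most $2$. Indeed, $C:=\operatorname{conv}\{\pm f_i:i\in I\}$ is the unit ball of a norm on its span. Choose a maximal subfamily with mutual distances greater than $1/2$ in this norm. Comparing volumes shows that it has at most $5^T$ members. Their symmetric convex hull $C'$ satisfies $C\subset C'+\frac12C$. Comparing support functions gives $C\subset2C'$, which is the claim.

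Let $L:=8T$. Starting from $\{1,\dots,d\}$, remove such subsets $I_1,\dots,I_{2L}$ one after another. At least three indices remain, and two of them, say $i$ and $k$, satisfy $S_{ii}S_{kk}\ge0$. Choose $\sigma_1,\sigma_2\ge0$ with
$$\sigma_1^2+\sigma_2^2=1,\qquad S_{ii}\sigma_1^2=S_{kk}\sigma_2^2,$$
and let $\bar u:=\sigma_1e_i-\sigma_2e_k$, where $e_i,e_k$ are unit coordinate vectors.

For each $l\le L$ there is a vector supported on $I_l$, of $\ell_1$ norm at most $2\sqrt2$, whose inner products with the given vectors equal those of $\bar u$. Let $w$ be the average of these $L$ vectors. Then $\|w\|_1\le2\sqrt2$ and $\|w\|^2\le8/L=1/T$. Construct $w'$ from $|\bar u|$ in the same way, using $I_{L+1},\dots,I_{2L}$.

Put $u:=\bar u-w$ and $v:=|\bar u|-w'$. The supports of $\bar u$, $w$ and $w'$ are disjoint. Hence $v^TSu=|\bar u|^TS\bar u=0$ and $v^T|u|=1$. The norm bounds follow from $\|\bar u\|=1$ and $3\sqrt2<5$.

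If $\rho>1$, let $I'$ instead index a basis of maximal volume among the $f_i$ $(i\in I)$. Then $|I'|\le T$, and Cramer's rule bounds every coefficient by $1$. Take $L:=\lceil\max\{2T^2,T^{1/(\rho-1)}\}\rceil$ and $d:=2LT+3$. Now $w$ has at most $LT$ nonzero components, each at most $\sqrt2/L$ in absolute value. Thus $\|w\|^2\le1/T$ and $\|w\|_\rho\le\sqrt2$, and the same holds for $w'$. The rest of the argument is unchanged. ■

**Theorem 5.2.** *Let $1\le p\le2\le r\le\infty$, let $R>0$, and let $T\ge2$ be an integer. There are $n$ and $q\in\mathbb R^n$ with the following property. For every deterministic method that returns a vector $x$ after fewer than $T$ queries, there is a positive definite, not necessarily symmetric, matrix $M$ such that*
$$\|z^*\|_p\le R\qquad\text{and}\qquad\|\Phi(0,x,Mx+q)\|_r\ge\frac{R}{600\,(T+2)^{1+1/p-1/r}}.$$
*Here $n=2^{O(T)}$. For fixed $p>1$ and $r<\infty$, $n$ can be bounded by a polynomial in $T$.*

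**Proof:** Let $r'$ be the exponent conjugate to $r$, and take $d$ from Lemma 5.1 with $\rho:=\min\{p,r'\}$. Divide the coordinates into block $0$, of size one, and blocks $1,\dots,T+1$, each of size $d$. Let $v^0$ be the unit vector of block $0$, and put
$$\sigma:=\frac R{10(T+2)^{1/p}},\qquad q:=-\sigma v^0,\qquad\beta:=\frac T{T+2}.$$
For $j\ge1$ we shall choose $u^j,v^j$, supported on block $j$, by Lemma 5.1. Define
$$Q_t:=\beta\sum_{j=0}^{t-1}u^{j+1}(v^j)^T,\qquad Q:=Q_{T+1},\qquad M:=(I+Q)^{-1}(I-Q).$$
Since the blocks are disjoint, $\|Q_t\|\le\beta(1+1/T)<1$. The relation $y'=Mx'$ is equivalent to $x'-y'=Q(x'+y')$. Hence $4x'^Ty'=\|x'+y'\|^2-\|x'-y'\|^2>0$ for $x'\ne0$. So $M$ is positive definite, and the LCP has a unique solution. The matrix $M^T$ is related to $Q^T$ in the same way.

*The replies.* In (12), put $s:=\Delta x+\Delta y-h'$ and $w:=\Delta x-\Delta y+h'$. The query becomes
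$$s=Sw+h,\qquad w=Qs\quad(\text{or }w=Q^Ts\text{ if }M'=M^T),\tag{13}$$
where $S:=(D_1+D_2)^{-1}(D_2-D_1)$ and $h:=2(D_1+D_2)^{-1}(h''-D_2h')$. The matrix $S$ is diagonal and $\|S\|\le1$, so (13) has a unique solution.

We may assume that the method makes exactly $T-1$ queries. Append a $T$th query that computes $Mx$ for the output $x$. On receiving the $t$th query $(S^t,h^t)$, choose $u^t,v^t$ by applying Lemma 5.1 to the restrictions of $h^1,\dots,h^t$ and $S^t$ to block $t$. Reply with the solution $(s,w)$ of (13) in which $Q$ is replaced by $Q_t$. This matrix is already determined at that time. After the last query, choose $u^{T+1}$ by the lemma, orthogonal to $h^1,\dots,h^T$.

We check that each reply is also correct for $Q$. Suppose first that $M'=M$. Then $w=Q_ts$ vanishes on the blocks $j>t$, so $(v^j)^Ts=(v^j)^Th^t=0$ for these $j$. On block $t$ the vector $w$ is a multiple of $u^t$. Since $(v^t)^TS^tu^t=0$ and $(v^t)^Th^t=0$, we also have $(v^t)^Ts=0$. Thus $Qs=Q_ts$.

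If $M'=M^T$, then $w=Q_t^Ts$ vanishes on the blocks $j\ge t$. Hence $(u^{j+1})^Ts=(u^{j+1})^Th^t=0$ for $j\ge t$, and $Q^Ts=Q_t^Ts$.

In particular, the last reply shows that $x-Mx$ vanishes on block $T+1$.

*The residual.* For any $(x,y)\in\mathcal A$ we have $x-y=Q(x+y-q)-q$. Therefore
$$x-y=\sigma v^0+\sum_{j=1}^{T+1}\gamma_ju^j$$
for some scalars $\gamma_j$. Put $\varphi:=\Phi(0,x,y)$ and $\gamma_0:=2\sigma$. From $x+y=|x-y|+\varphi$ and $(v^j)^T|u^j|=1$ we obtain
$$\gamma_{j+1}=\beta\big(|\gamma_j|+(v^j)^T\varphi\big)\qquad(0\le j\le T).\tag{14}$$
At the solution, $\varphi=0$ and $\gamma_j=2\sigma\beta^j$. Hence $\|z^*\|_p\le10\sigma(T+2)^{1/p}=R$.

At the output, $\gamma_{T+1}=0$. Iterating (14), and then applying Hölder's inequality within and across the blocks, gives
$$2\sigma\beta^{T+1}\le\sum_{j=0}^T|(v^j)^T\varphi|\le5(T+1)^{1-1/r}\|\varphi\|_r.$$
Since $\beta^{T+1}\ge e^{-3}$ and $25e^3<600$, the assertion follows. ■

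An LCP with a positive definite matrix has a feasible interior point, so these instances also satisfy the assumptions of [7]. Take $z^0=0$ and let $n$ be unrestricted. By Theorems 4.4 and 5.2, the worst-case number of queries needed by the best deterministic method on the class $\|z^*\|_p\le R$ lies between
$$\Omega\big((R/\epsilon)^\theta\big)\qquad\text{and}\qquad O\big((R/\epsilon)^\theta\log(R/\epsilon)\big)$$
for large $R/\epsilon$.

## 6 Concluding remarks

We have identified the optimal dimension-free exponent for deterministic methods that solve the monotone LCP through Newton systems, for all $1\le p\le2\le r\le\infty$. A smoothing method attains it, up to a logarithmic factor, from any initial point and without an interior feasible solution.

As observed in [7], the CHKS Newton matrix is, after a row scaling, the primal-dual interior point matrix at a point $(a,b)$ with $a_ib_i=\mu^2$. The vector $\xi$ is the corresponding scaled direction. A short-step interior point method keeps this direction small by moving its target slowly, which introduces the factor $\sqrt n$. Our method keeps the target fixed during a stage and raises $\mu$ when the direction is too long. Each such iteration lowers $V$ by a fixed multiple of $\nu^2$, so their number is limited independently of $n$. Running our method alternately with a polynomial method gives the smaller of the two bounds, within a factor of two.

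Because $z^0$ is arbitrary, the method can be restarted. Suppose that, for $(x,y)\in\mathcal A$, the $\ell_p$ distance from $x-y$ to the set of vectors $z^*$ is at most $H\|\Phi(0,x,y)\|_r$. Apply Theorem 4.4 with $z^0=x-y$ and with $\epsilon$ equal to half the current residual. Each halving of the residual then costs $O((1+H)^\theta)$ Newton systems, apart from the factor $\Lambda$.

We have not tried to optimize the constants, and we make no claim about practical performance. It remains open whether the logarithmic factor can be removed, whether Theorem 5.2 extends to randomized methods, and whether it holds in polynomial dimension when $p=1$ or $r=\infty$.
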